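# Pseudo-Empirical Likelihood Inference after an Adaptive Propensity Score Search with Jittered Balance Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Propensity score models are commonly built by fitting, checking covariate balance and refitting, whereas the theory of pseudo-empirical likelihood (PEL) intervals treats the model as given. We give conditions under which such a search needs no correction, whatever rule drives it. The analyst does not see the outcomes, learns about the treatment assignments only through $K=o(\sqrt n)$ balance checks reported with a small Gaussian jitter, and keeps every checked term in the final logistic model. The terms may be invented during the search and need not come from any dictionary.

Assume ignorability, strict overlap, moment conditions and small leverages. Assume also that the final propensity score model or the final linear outcome models are correct, or more generally that the product of their approximation errors is $o(n^{-1/2})$. Then, given the entire search, the probability that the fitted weights are bounded and the unadjusted PEL interval misses the average treatment effect at the sampled covariates is at most $\alpha+o_p(1)$. No sample splitting is used. Coverage can tend to zero if checked terms are discarded, if $K/\sqrt n\to\infty$, or if the jitter is of smaller order than $\sqrt{K/n}$. The last threshold matches our lower limit on the jitter up to a factor of order $\sqrt{\log n}$.

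**Keywords:** Adaptive data analysis, average treatment effect, covariate balance, double robustness, post-selection inference, pseudo-empirical likelihood ratio statistic.

## 1. Introduction

The propensity score model in an observational study is seldom fixed in advance. The analyst fits a model, examines covariate balance, adds interactions or transformations, and repeats (Rosenbaum and Rubin, 1984; Dehejia and Wahba, 2002). The diagnostics themselves change along the way, because they use weights or strata from the current fit. The usual defence of this practice is that it does not use the outcomes (Rubin, 2007). Its circular logic is known as the propensity score tautology (Ho et al., 2007).

Huang, Wu and Zeng (2024) cite this cycle in motivating their pseudo-empirical likelihood (PEL) approach to the average treatment effect (ATE), which builds on Chen and Sitter (1999) and Wu and Rao (2006). Their limit theorems concern a prespecified model of fixed dimension. They leave open what happens to the PEL ratio when the model comes from the cycle.

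Blindness to outcomes does not settle the question. Selecting controls from the treatment equation alone can invalidate inference (Belloni, Chernozhukov and Hansen, 2014). Even one preliminary balance test can cause undercoverage (Zhao and Ding, 2023); see also Fisher (2020). General post-selection methods widen intervals over a fixed family of models (Berk et al., 2013) or correct for a known selection rule (Tian and Taylor, 2018). Recent doubly robust methods with flexible learners use held-out data or function classes of controlled complexity (Liu, Wang and Wang, 2023; van der Laan, Luedtke and Carone, 2024; Gu, 2026). Adaptive data analysis permits an arbitrary analyst by adding noise to each answer (Dwork et al., 2015), but its error bounds after $K$ queries are of order $K^{1/4}n^{-1/2}$ up to logarithms (Bassily et al., 2016).

Two earlier ideas are closest to ours. Sarfati and Vilfort (2026) show that an estimator residualized on a given vector of diagnostics is asymptotically independent of them, and hence unaffected by decisions based on them. Fithian et al. (2015) observe that a selection path may be a function of the sufficient statistic of the selected model. For a logistic propensity score, that statistic is the one on which Rosenbaum (1984) conditions. Both ideas suggest that a search should be harmless if the final model contains everything that was checked.

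We show that this suggestion is false in general when the diagnostics are chosen adaptively, and that a vanishing amount of noise makes it true. Theorem 1 allows any rule for generating $o(\sqrt n)$ jittered checks. Under the overlap, moment, leverage and bounded-weight conditions stated there, it gives doubly robust PEL inference for the ATE at the sampled covariates, conditionally on the whole search and at the usual $\chi^2_1$ critical value. The restriction $K=o(\sqrt n)$ is already needed for prespecified models, so adaptivity does not reduce the admissible number of terms. Theorem 2 shows that retention cannot be dropped and that the jitter threshold is sharp up to a logarithmic factor.

Section 2 defines the search and describes the assignments after it. Section 3 presents the main result, and Section 4 shows that its conditions are needed. Section 5 contains additional remarks. Regularity conditions and proofs are in Section 6.

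## 2. Causal Inference with an Adaptive Design Stage

### 2.1 Basic setting

We condition on the covariates $x_1,\dots,x_n$. The triples $(T_j,Y_{1j},Y_{0j})$ are independent over $j$, with $T_j\in\{0,1\}$ and observed outcome $Y_j=Y_{T_jj}$. Write
$$\tau_j=\Pr(T_j=1),\qquad \eta_j=\operatorname{logit}\tau_j,\qquad m_{ij}=\operatorname{E}Y_{ij},\qquad \mathcal S_i=\{j:T_j=i\}.$$
These arrays may change with $n$. We assume the following.

**A1 (Ignorability).** $T_j$ is independent of $(Y_{1j},Y_{0j})$.

**A2 (Overlap).** $c\le\tau_j\le1-c$ for a constant $c>0$.

The ATE at the sampled covariates and the heterogeneity of the effect are
$$\theta_n=\frac1n\sum_j(m_{1j}-m_{0j}),\qquad t_n^2=\frac1n\sum_j(m_{1j}-m_{0j}-\theta_n)^2 .$$
The population ATE is treated in Section 3.3.

A function of the covariates is identified with its vector of values in $\mathbb R^n$. Products, ratios and functions of vectors are taken componentwise, and $\|\cdot\|$ is the Euclidean norm.

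### 2.2 Specification searches

A *search* consists of $K$ balance checks. At step $k$ the analyst names a term $f_k\in\mathbb R^n$ and receives
$$A_k=n^{-1/2}f_k^\top T+\nu\xi_k,$$
where the $\xi_k$ are independent standard normal variables, independent of the data. We call $\nu$ the *jitter*. We take $f_1=\mathbf 1$ and fix the scale by requiring
$$\sum_{k=1}^Kf_{kj}^2\le K\quad\text{for every }j.\tag{2.1}$$
This holds, for example, if all terms are bounded by one. The sampling error of an answer is then typically of order one, so a jitter $\nu\to0$ is negligible on the scale of a balance test.

Subject to (2.1), $f_k$ may be any measurable function of $A_1,\dots,A_{k-1}$ and an independent random seed. The rule may depend on the covariates and on any prior knowledge, including the true $\tau$, $m_1$ and $m_0$. An analyst who stops early sets the remaining terms to zero. Let $\mathcal H$ be the $\sigma$-field generated by the seed and the answers.

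The usual operations fit this description. A logistic fit depends on $T$ only through the totals of its terms, so it can be computed from the answers. Examining the weighted balance of $g$ under a provisional score $\tilde\tau$ is a check of $g/\{\tilde\tau(1-\tilde\tau)\}$. Balance within a stratum of $\tilde\tau$ uses the stratum indicator and its product with $g$.

The final propensity score model *retains every checked term*. It is the logistic model with linear predictor in
$$V=\operatorname{span}(f_1,\dots,f_K).$$
The analyst also chooses an $\mathcal H$-measurable subspace $U$ with $\mathbf 1\in U\subseteq V$, which serves as the linear outcome model. Let $P$ and $P_U$ be the orthogonal projections onto $V$ and $U$. Put $\mathcal L=\{\max_jP_{jj}\le h\}$, an event that the analyst can verify. The deterministic sequences $K$, $\nu$ and $h$ satisfy the following condition.

**A3 (Size of the search).** $\ 6K(\log n)/n\le\nu^2\le1$, $\ h\ge K/n$, and $\ hK\log(1+\nu^{-2})\to0$.

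If the leverages are of their average order, so that $h=O(K/n)$, then every $K=o(\sqrt n)$ is allowed with the vanishing jitter $\nu^2=K/\sqrt n$. The smallest jitter in A3 is allowed whenever $K^2(\log n)/n\to0$.

### 2.3 Treatment assignments after a search

Given $\mathcal H$, the assignments are dependent and are no longer centred at $\tau$. The next result shows that their centre moves only within the fitted model, and that the remaining directions stay Gaussian.

**Proposition 1.** *Under A2 and A3, there are an $\mathcal H$-measurable vector $\bar\tau$ with $\operatorname{logit}\bar\tau-\eta\in V$, and events $\mathcal G\in\mathcal H$ with $\mathcal G\subseteq\mathcal L$ and $\Pr(\mathcal L\setminus\mathcal G)\to0$, with the following properties. Put $Z=T-\bar\tau$ and $v=\bar\tau(1-\bar\tau)$. Uniformly on $\mathcal G$, we have $\|\bar\tau-\tau\|_\infty\to0$ and:*

*(i) $\operatorname{E}(e^{b^\top Z}\mid\mathcal H)\le Ce^{C\|b\|^2}$ for all $b\in\mathbb R^n$ and all large $n$, with $C$ a constant.*

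*(ii) If $b$ is $\mathcal H$-measurable, $\|b\|=O(1)$, $\|b\|_\infty\to0$ and $P(vb)=0$, then*
$$\operatorname{E}(e^{\mathrm ib^\top Z}\mid\mathcal H)-\exp\Big(-\tfrac12\sum_jv_jb_j^2\Big)\to0 .$$

Part (ii) is related to limit theorems for rerandomization with many prespecified covariates (Wang and Li, 2022). Here the balanced terms are themselves functions of the assignments.

## 3. The PEL Approach after a Search

### 3.1 PEL estimation of the ATE

The analysis uses the exact data and treats $V$ and $U$ as if they had been prespecified. Let $\hat\tau$ be the maximum likelihood fit of the logistic model $V$. Let $\tilde a_j$ be proportional to $1/\hat\tau_j$ on $\mathcal S_1$ and to $1/(1-\hat\tau_j)$ on $\mathcal S_0$, summing to one in each group. The PEL function of Huang, Wu and Zeng (2024) is
$$\ell_{\rm PEL}(p)=\frac n2\sum_{j=1}^n\tilde a_j\log p_j .$$
Let $\hat p$ maximize it subject to
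$$\sum_{j\in\mathcal S_i}p_jz_j=\frac1n\sum_{j=1}^nz_j\qquad(z\in U,\ i=0,1).\tag{C1}$$
Put $w=n\hat p$ and $\hat\theta=\sum_j(2T_j-1)\hat p_jY_j$.

If $U$ contains only the constants, this is their first estimator, the Hájek estimator. For general $U$, (C1) implies their model-calibration constraints for any fitted outcome regressions in $U$. The choice $U=V$ is allowed.

### 3.2 PEL ratio confidence intervals

Let $r_{\rm PEL}(\theta)$ be the maximum of $\ell_{\rm PEL}(p)-\ell_{\rm PEL}(\hat p)$ under (C1) and
$$\sum_j(2T_j-1)p_jY_j=\theta.\tag{C2}$$
It equals $-\infty$ if the constraints are infeasible.

To define the scaling constant, let $\hat m_i\in U$ be the least squares fit to $Y$ on $\mathcal S_i$ with weights $\hat p_j^2/\tilde a_j$. Put $R_j=Y_j-\hat m_{T_jj}$ and $\hat y=(2T-1)wR$. Let $\hat b\in V$ solve $P\{\hat\tau(1-\hat\tau)\hat b\}=P\{(T-\hat\tau)\hat y\}$. Define
$$\hat s^2=\frac1n\big\|\hat y-(T-\hat\tau)\hat b+\hat m_1-\hat m_0-\hat\theta\mathbf 1\big\|^2,\qquad \hat\kappa=\sum_j\frac{\hat p_j^2R_j^2}{\tilde a_j},\qquad \hat c=\frac{\hat s^2}{2\hat\kappa}.$$
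Here $\hat s^2$ is a sandwich variance estimator, in which $\hat b$ accounts for the estimation of the propensity score. With $\chi_1^2(\alpha)$ denoting the upper $\alpha$ quantile, the interval is
$$\mathcal I=\{\theta:-2r_{\rm PEL}(\theta)\le\hat c\,\chi^2_1(\alpha)\}.$$

The approximation errors of the final models are
$$d_\tau=\|\eta-P\eta\|,\qquad d_m=\max_{i=0,1}\|m_i-P_Um_i\|.$$
Fix any sequence $\omega_n\to0$, and let
$$\mathcal E=\mathcal L\cap\{d_\tau d_m\le\omega_n\sqrt n\}.$$
The second condition says that the product of the root mean square errors is $o(n^{-1/2})$. It holds if the propensity score model is correct or if both outcome models are correct. The event $\mathcal E$ belongs to $\mathcal H$, and its probability need not tend to one.

Finally, fix a constant $M>1/c$. Let $\mathcal B$ be the event that the fits above exist uniquely and that $1/M\le\hat\tau_j\le1-1/M$ and $1/M\le w_j\le M$ for all $j$. This event can be checked before the outcomes are seen.

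**Theorem 1.** *Assume A1–A3 and the moment condition R1 of Section 6.1. For every search as in Section 2.2, there are random variables $s_n$, bounded away from zero and infinity, and $N_n$ such that*
$$\sup_x|\Pr(N_n\le x\mid\mathcal H)-\Phi(x)|=o_p(1)\quad\text{on }\mathcal E,$$
*and, on $\mathcal E\cap\mathcal B$,*
$$\sqrt n(\hat\theta-\theta_n)=s_nN_n+o_p(1),\qquad \hat s^2=s_n^2+t_n^2+o_p(1),$$
$$-2r_{\rm PEL}(\theta_n)/\hat c=\frac{s_n^2}{s_n^2+t_n^2}\,N_n^2+o_p(1).$$
*Consequently,*
$$\Pr(\mathcal B,\ \theta_n\notin\mathcal I\mid\mathcal H)\le\alpha+o_p(1)\quad\text{on }\mathcal E .$$
*On $\mathcal L\cap\{d_\tau=0\}$ we also have $\Pr(\mathcal B\mid\mathcal H)=1-o_p(1)$. All statements hold uniformly over searches and over arrays satisfying the assumptions.*

In particular, suppose that the search ends at a correct propensity score model with small leverages and that the treatment effect is constant. Then the scaled PEL ratio is asymptotically $\chi_1^2$ given everything the analyst has seen. With heterogeneous effects the interval is conservative for $\theta_n$, as it is for a prespecified model, because $\hat s^2$ includes the variability of the covariates.

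### 3.3 The population ATE

**Corollary 1.** *Let the subjects, including their covariates, be independent draws from a fixed population in which A1, A2 and R1 hold given the covariates. Put $\theta=\operatorname{E}(Y_1-Y_0)$. Assume A3 and $\Pr(\mathcal E\cap\mathcal B)\to1$.*

*(a) If $s_n$ converges in probability to a constant, then $-2r_{\rm PEL}(\theta)/\hat c\to\chi_1^2$ in distribution.*

*(b) If $d_\tau$ and $d_m$ are both $o_p(\sqrt n)$, then (a) applies, and $\sqrt n(\hat\theta-\theta)$ is asymptotically normal with variance equal to the efficiency bound of Hahn (1998).*

*(c) Without either condition, $\limsup_n\Pr\{-2r_{\rm PEL}(\theta)/\hat c>q\}\le\Pr(\chi_2^2>q)$ for every $q>0$.*

The extra degree of freedom in (c) allows for an analyst who knows the population. Such an analyst can read $\theta_n-\theta$ from the covariates and let $s_n$ depend on it. The allowance does not grow with $K$.

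## 4. Sharpness of the Conditions

**Theorem 2.** *In each of the following cases there are a randomized experiment satisfying A1, A2 and R1, and a search satisfying (2.1), with these properties: the final propensity score model is correct, its leverages are $O(K/n)$, $U$ consists of the constants, $\Pr(\mathcal B)\to1$, and*
$$\Pr(\theta_n\in\mathcal I)\to0 .$$

*(a) Too little jitter. All checked terms are retained, $K\to\infty$, $K=o(\sqrt n)$ and $\nu=o(\sqrt{K/n})$.*

*(b) Discarded terms. The final model may omit checked terms, $K\to\infty$, $K=o(\sqrt n)$ and $\nu\le1$.*

*(c) Too many terms. The terms are prespecified and retained, $K=2B$ with $n$ a multiple of $3B$, $K/\sqrt n\to\infty$ and $K=o(n/\log n)$.*

Part (a) shows why the Gaussian heuristic behind retention is not a proof. Since the assignments are integers, an analyst can hide a second check in the fractional part of an answer, and the hidden term is not retained. The threshold has a simple meaning: by (2.1), $\sqrt{K/n}$ is the largest Euclidean change in the answers that one subject can cause. Part (c) is an instance of the many-covariate bias of Cattaneo, Jansson and Ma (2019).

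With no jitter at all, changing the estimator does not help.

**Proposition 2.** *Let $\nu=0$ and $K=3$. Consider arrays satisfying A1, A2 and R1 with $c=1/10$. Consider searches that, with probability tending to one, end at a correct propensity score model with leverages $O(1/n)$. No function of the data, the checked terms and the answers is uniformly consistent for $\theta_n$ over these arrays and searches.*

## 5. Additional Remarks

Theorem 1 suggests a protocol. A program holds the assignments, answers balance queries with jitter, and records the terms. The analyst explores freely, and the recorded terms form the final model. The reasoning that led to them need not be documented or modelled.

The theorem does not cover an analyst who inspects individual assignments or outcomes. It also does not promise that a search will find an adequate model. It says that when the search does find one, the way it was found causes no first-order loss of coverage. The results are asymptotic, and we have not studied finite-sample accuracy. We do not know whether a bias-corrected estimator can tolerate more than $\sqrt n$ adaptive checks.

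## 6. Appendix

### 6.1 Regularity conditions and cited results

Let $\varepsilon_{ij}=Y_{ij}-m_{ij}$, $\sigma_{ij}^2=\operatorname{Var}\varepsilon_{ij}$ and $\varepsilon_j=\varepsilon_{T_jj}$.

**R1.** For all $i$ and $j$, $\ |m_{ij}|\le1/c$, $\ \sigma^2_{ij}\ge c$ and $\ \operatorname{E}\varepsilon_{ij}^4\le1/c$.

By A1, the $\varepsilon_{ij}$ are independent of $(T,\mathcal H)$. The positive constants $C$ and $c'$ depend only on $c$ and $M$, and may change between lines. On $\mathcal L$ we repeatedly use
$$\|x\|_\infty\le\sqrt h\,\|x\|\quad(x\in V),\qquad \sum_jP_{jj}^2\le hK\to0 .$$

We use three published results.

**(F1)** Suppose that a probability density is proportional to $e^{-\psi}$ on a convex subset of a Euclidean space, and that $\psi(u)-c'\|u\|^2/2$ is convex. Then it is the image of a standard Gaussian law under a $c'^{-1/2}$-Lipschitz map (Caffarelli, 2000). Hence $\operatorname{Var}H\le C\operatorname{E}\|\nabla H\|^2$ for smooth $H$, and $\operatorname{E}e^{H-\operatorname{E}H}\le e^{C\lambda^2}$ if $H$ is $\lambda$-Lipschitz on the support.

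**(F2)** Suppose that $X$ is centred and that each $b^\top X$ has sub-Gaussian norm at most $C\|b\|$. Then, for any bounded set of vectors $b$, $\operatorname{E}\sup_b|b^\top X|\le C'\operatorname{E}\sup_b|b^\top G|$, where $G$ is standard Gaussian. This is Talagrand's comparison inequality (Vershynin, 2018, Section 8.6).

**(F3)** For symmetric $d\times d$ matrices $B_j$ and independent standard normal $G_j$, we have $\operatorname{E}\|\sum_jG_jB_j\|_{\rm op}\le\{2\log(2d)\|\sum_jB_j^2\|_{\rm op}\}^{1/2}$ (Tropp, 2015, Theorem 4.1.1).

### 6.2 Proof of Proposition 1

Condition on the seed. The matrix $Q=n^{-1/2}(f_1,\dots,f_K)$ is then a function of the answer vector $a$. Its rows have squared norm at most $K/n$.

**Step 1: the conditional law.** By the chain rule, the joint density of $(T,A)$ at $(t,a)$ is
$$\Pr(T=t)\,(2\pi\nu^2)^{-K/2}\exp\{-\|a-Q^\top t\|^2/(2\nu^2)\},\qquad Q=Q(a).\tag{6.1}$$
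Let $\bar\beta$ minimize the strongly convex function
$$J(\beta)=\sum_j\log\{1-\tau_j+\tau_je^{(Q\beta)_j}\}+\nu^2\|\beta\|^2/2-\beta^\top a .$$
Put $\Delta=Q\bar\beta\in V$, $\bar\eta=\eta+\Delta$ and $\bar\tau=\operatorname{expit}\bar\eta$. The first-order condition is $a=Q^\top\bar\tau+\nu^2\bar\beta$. Substitution in (6.1) gives
$$\Pr(T=t\mid\mathcal H)\propto\prod_j\bar\tau_j^{t_j}(1-\bar\tau_j)^{1-t_j}\cdot\exp\{-\|Q^\top(t-\bar\tau)\|^2/(2\nu^2)\}.\tag{6.2}$$

**Step 2: no search moves the centre far.** Let $J^*=-J(\bar\beta)$. The first-order condition and A2 give
$$J^*=\sum_j\operatorname{KL}(\bar\tau_j\,\|\,\tau_j)+\nu^2\|\bar\beta\|^2/2\ \ge\ c'\sum_j\min(\Delta_j^2,1),\tag{6.3}$$
where KL is the divergence between Bernoulli laws.

Let $q(a)$ be the density of $A$. Apply the inequality $-\|x\|^2/(2\nu^2)\le-\bar\beta^\top x+\nu^2\|\bar\beta\|^2/2$ in (6.1) and sum over $t$. This gives
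$$q(a)\le(2\pi\nu^2)^{-K/2}e^{-J^*}.$$
Hoeffding's lemma gives
$$J^*\ge\tfrac12(a-Q^\top\tau)^\top\Sigma^{-1}(a-Q^\top\tau),\qquad\Sigma=Q^\top Q/4+\nu^2I .$$

Now run the same search with $T$ replaced by an $N(\tau,I/2)$ vector and with jitter $\sqrt2\,\nu$. By the analogue of (6.1), the density $q_0(a)$ of its answers is the $N(Q^\top\tau,2\Sigma)$ density evaluated at $a$. In particular, $q_0$ integrates to one even though $Q$ depends on $a$. The last two displays and $\operatorname{tr}Q^\top Q\le K$ imply
$$q(a)e^{J^*/2}\le q_0(a)\det(2\Sigma/\nu^2)^{1/2}\le q_0(a)\{2+1/(2\nu^2)\}^{K/2}\le q_0(a)e^{D},$$
where $D=K\log(1+\nu^{-2})$. Hence $\operatorname{E}e^{J^*/2}\le e^D$, and so $\operatorname{E}J^*\le2D$.

Let $\mathcal G=\mathcal L\cap\{hJ^*\le\sqrt{hD}\}$. Markov's inequality and A3 give $\Pr(\mathcal L\setminus\mathcal G)\to0$. On $\mathcal G$, the vector $\Delta/\max(1,\|\Delta\|_\infty)$ lies in $V$ and has squared norm at most $CJ^*$ by (6.3). Therefore $\min(1,\|\Delta\|_\infty^2)\le ChJ^*\to0$.

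From now on fix an arbitrary sequence of histories in $\mathcal G$. We may assume $c/2\le\bar\tau_j\le1-c/2$.

**Step 3: Fourier representation and localization.** Let $\varphi(u)=\prod_j\varphi_j(u_j)$ be the characteristic function that $Z$ would have under independent Bernoulli$(\bar\tau_j)$ assignments. Let $u=QG/\nu$ with $G\sim N(0,I_K)$. By (6.2),
$$\operatorname{E}(e^{\mathrm ib^\top Z}\mid\mathcal H)=\operatorname{E}\varphi(u+b)\big/\operatorname{E}\varphi(u).\tag{6.4}$$
Since $|\varphi_j(x)|^2=1-2v_j(1-\cos x)$, we have
$$|\varphi(u)|\le F(u):=\exp\Big\{-\sum_jv_j(1-\cos u_j)\Big\}.$$

The function $F$ is positive, and it is the characteristic function of a compound Poisson vector $W$. We use the domination argument familiar from lattice Gaussian measures (Banaszczyk, 1993). With $W'=Q^\top W/\nu$, for real vectors $\lambda$ and $b$,
$$\operatorname{E}\{e^{\lambda^\top G}F(u+b)\}=e^{\|\lambda\|^2/2}\operatorname{E}e^{\mathrm ib^\top W+\mathrm i\lambda^\top W'-\|W'\|^2/2}\le e^{\|\lambda\|^2/2}\operatorname{E}F(u).$$
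Let $\mathcal C=\{\|u\|_\infty\le1\}$. A Chernoff bound for each coordinate and A3 give
$$\operatorname{E}\{F(u+b);\mathcal C^c\}\le2ne^{-n\nu^2/(2K)}\operatorname{E}F(u)\le n^{-1}\operatorname{E}F(u).\tag{6.5}$$

**Step 4: moments on $\mathcal C$.** Let $\operatorname{E}_*$ denote expectation under the law of $u$ reweighted by $F(u)1_{\mathcal C}$. This law is symmetric on $V$. It satisfies (F1), because $\cos x>1/2$ on $[-1,1]$. Thus $\operatorname{Var}_*H\le C\operatorname{E}_*\|P\nabla H\|^2$. Taking $H=u_j$ and then $H=u_j^2$ gives
$$\operatorname{E}_*u_j^2\le CP_{jj},\qquad \operatorname{E}_*u_j^4\le CP_{jj}^2,\qquad\operatorname{E}_*\|u\|_4^4\le ChK\to0.\tag{6.6}$$

On $[-2,2]$, the functions $l_j=\log\varphi_j$ have uniformly bounded derivatives up to order four. They satisfy
$$l_j'(x)=-v_jx+O(x^2),\qquad \operatorname{Re}l_j(x)=-v_j(1-\cos x)+O(x^4).$$
The phase $\Theta(u)=\sum_j\operatorname{Im}l_j(u_j)$ is odd, and $|\partial_j\Theta|\le Cu_j^2$. Hence $\operatorname{E}_*\Theta^2\le ChK\to0$. It follows that $\varphi(u)/F(u)$, which has modulus at most one, tends to one in probability under this law.

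**Step 5: proof of (ii).** For $b$ as in (ii), we have $\sum_jv_ju_jb_j=0$ because $u\in V$. Thus, on $\mathcal C$,
$$\frac{\varphi(u+b)}{\varphi(u)}=\exp\Big\{-\tfrac12\sum_jv_jb_j^2+O\big(H+\|b\|_\infty\|b\|^2\big)\Big\},\qquad H=\sum_j|b_j|u_j^2 .$$
By (6.6), $\operatorname{E}_*H\le C\|b\|\sqrt{hK}\to0$. The function $H$ is $2\|b\|$-Lipschitz on $\mathcal C$, so $e^{CH}$ is uniformly integrable by (F1). Together with Step 4 and (6.5), this yields
$$\operatorname{E}\varphi(u+b)\big/\operatorname{E}F(u)=\exp\Big(-\tfrac12\sum_jv_jb_j^2\Big)+o(1).\tag{6.7}$$
This includes the case $b=0$. Now (ii) follows from (6.4).

**Step 6: proof of (i).** First let $\|b\|_\infty\le1$. Define $F_b$ like $F$, using the Bernoulli variances $v^b$ of the probabilities $\operatorname{expit}(\bar\eta+b)$. Exponential tilting, Hoeffding's lemma and (6.7) at $b=0$ give, for large $n$,
$$\operatorname{E}(e^{b^\top Z}\mid\mathcal H)\le2e^{\|b\|^2/8}\operatorname{E}F_b(u)\big/\operatorname{E}F(u).$$

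The bounds (6.5) and (6.6) also apply to $F_b$. Under the law of $u$ reweighted by $F_b$, the mean of $1-\cos u_j$ is therefore at most $CP_{jj}+2/n$. Since $|v^b_j-v_j|\le|b_j|$, Jensen's inequality gives
$$\frac{\operatorname{E}F(u)}{\operatorname{E}F_b(u)}\ge\exp\Big\{-\sum_j|b_j|(CP_{jj}+2/n)\Big\}\ge e^{-C\|b\|}.$$
This proves (i) when $\|b\|_\infty\le1$. For general $b$, the coordinates with $|b_j|>1$ contribute at most $\|b\|^2$ to $b^\top Z$. ∎

### 6.3 Expansion of the PEL ratio

**Lemma 1.** *Assume A1 and R1. Suppose that the largest leverage of $U$ tends to zero. Suppose also that, with probability tending to one, $\sum_{j\in\mathcal S_i}z_j^2\ge c'\|z\|^2$ for all $z\in U$ and $i=0,1$. Then, on $\mathcal B$ and for each fixed $A$,*
$$-2r_{\rm PEL}(\theta)=\frac{n(\theta-\hat\theta)^2}{2\hat\kappa}\{1+o_p(1)\}$$
*uniformly over $|\theta-\hat\theta|\le An^{-1/2}$. Moreover, $\mathcal I$ lies within $O_p(n^{-1/2})$ of $\hat\theta$.*

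*Proof.* On $\mathcal B$, both $\hat p_j$ and $\tilde a_j$ are of exact order $1/n$. The vectors $\hat m_i$, $R$, $\hat y$, $\hat b$ and $\hat\theta\mathbf 1$ have norms at most $C\|Y\|$. Hence $\hat s^2$ and $\hat\kappa$ are $O_p(1)$. Also $\|R\|_\infty=o_p(\sqrt n)$, by the leverage condition and $\|Y\|_\infty=O_p(n^{1/4})$.

Let $P'$ project onto $\{Tz+(1-T)z':z,z'\in U\}$, a space of dimension $o(n)$. Conditioning on $(T,\mathcal H)$ gives
$$\|R\|^2\ge\|(I-P')Y\|^2\ge\|\varepsilon\|^2-o_p(n).$$
So $\hat\kappa$ is bounded away from zero in probability.

Write $p_j=\hat p_j(1+x_j)$. By the Lagrange conditions, $\tilde a/\hat p$ agrees on each $\mathcal S_i$ with an element of $U$. Hence (C1) implies $\sum_j\tilde a_jx_j=0$, and
$$-2r_{\rm PEL}(\theta)=\min_x\ n\sum_j\tilde a_j\{x_j-\log(1+x_j)\},$$
where the minimum is over $x$ compatible with (C1) and (C2). Set
$$x^*=(\theta-\hat\theta)(2T-1)(\hat p/\tilde a)R/\hat\kappa .$$
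Then $\|x^*\|_\infty=o_p(1)$, and the normal equations for $\hat m_i$ show that $x^*$ is feasible. Every feasible $x$ satisfies $\sum_j\tilde a_jx_jx_j^*=(\theta-\hat\theta)^2/\hat\kappa$.

Evaluating the objective at $x^*$ gives the upper bound. The lower bound follows from the convex conjugate inequality
$$x_j-\log(1+x_j)\ge x_jx_j^*+x_j^*+\log(1-x_j^*).$$
The last assertion follows because $r_{\rm PEL}$ is concave and $\hat s^2=O_p(1)$. ∎

### 6.4 Proof of Theorem 1

It suffices to prove the assertions under the conditional law given $\mathcal H$, along an arbitrary sequence of arrays, searches and histories in $\mathcal E\cap\mathcal G$. This also gives uniformity. Thus $V$, $U$ and $\bar\tau$ are now nonrandom. Note that A3 implies $K=o(\sqrt n)$.

**Step 1: consequences of sub-Gaussianity.** By Proposition 1(i), $b^\top Z$ has sub-Gaussian norm at most $C\|b\|$. Let $B$ be a nonrandom matrix with range in $V$ and bounded operator norm. Its $j$th row has squared norm at most $CP_{jj}$. Second and fourth moments give, for such $B$ and any nonrandom vector $y$,
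$$\|BZ\|=O_p(\sqrt K),\qquad\|BZ\|_4^2=O_p(\sqrt{hK}),\qquad\|P(yZ)\|=O_p(\sqrt h\,\|y\|).\tag{6.8}$$

If $y$ is also bounded, then
$$\|P\operatorname{diag}(yZ)P\|_{\rm op}=\sup_{x\in V,\ \|x\|=1}|Z^\top(yx^2)|=O_p\big(\sqrt{h\log2K}\big).\tag{6.9}$$
Indeed, $\|\operatorname{E}Z\|\le C$ and $\|yx^2\|\le C\sqrt h$, so the mean of $Z$ contributes $O(\sqrt h)$. For the centred part apply (F2). Then apply (F3) on $V$ with $B_j=y_jP_{\cdot j}P_{\cdot j}^\top$, for which $\sum_jB_j^2\preceq ChP$.

In particular, with probability tending to one,
$$\sum_{j\in\mathcal S_i}x_j^2\ge c'\|x\|^2\qquad(x\in V,\ i=0,1).\tag{6.10}$$

**Step 2: first bounds on the weights.** We work on $\mathcal B$ and treat group 1. Group 0 is symmetric. Write
$$\operatorname{logit}\hat\tau-\bar\eta=\delta+e,\qquad\delta\in V,\quad e\perp V.$$
Since $\bar\eta-\eta\in V$, we have $e=P\eta-\eta$ and $\|e\|=d_\tau$. The score equation $P(T-\hat\tau)=0$ gives
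$$c'\|\delta+e\|^2\le(\delta+e)^\top(\hat\tau-\bar\tau)=\delta^\top PZ+e^\top(\hat\tau-\bar\tau)\le\|\delta+e\|(\|PZ\|+d_\tau).$$

The Lagrange conditions give $w_j=1/\{\hat\tau_j(1+\gamma_j)\}$ on $\mathcal S_1$ for some $\gamma\in U$. Constraint (C1) reads $P_U(Tw-\mathbf 1)=0$. Therefore, by (6.10),
$$c'\|\gamma\|^2\le\sum_jT_jw_j\gamma_j^2=\gamma^\top(T/\hat\tau-\mathbf 1)\le\|\gamma\|\{\|P(Z/\bar\tau)\|+C\|\delta+e\|\}.$$
With $\bar w=T/\bar\tau+(1-T)/(1-\bar\tau)$, we conclude that
$$\|\delta\|+\|\gamma\|+\|\hat\tau-\bar\tau\|+\|w-\bar w\|=O_p(\sqrt K+d_\tau).\tag{6.11}$$

Let $r_i=m_i-P_Um_i$. By (C1),
$$n(\hat\theta-\theta_n)=(Tw-\mathbf 1)^\top r_1-\{(1-T)w-\mathbf 1\}^\top r_0+\sum_j(2T_j-1)w_j\varepsilon_j.\tag{6.12}$$
Below, $x\approx y$ means $\|x-y\|=o_p(\sqrt n)$. Passing to subsequences, we consider two cases.

**Step 3: the case $d_\tau>\sqrt K$.** Here $d_m=o(\sqrt n)$. By (6.11),
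$$|(Tw-\mathbf 1)^\top r_1|\le|Z^\top(r_1/\bar\tau)|+\|w-\bar w\|\,d_m=O_p(d_\tau d_m)=o_p(\sqrt n).$$
So only the last sum in (6.12) matters. Denote it by $\sqrt n\,s_nN_n$, where
$$s_n^2=n^{-1}\sum_jw_j^2\sigma^2_{T_jj},$$
and take $w=\mathbf 1$ outside $\mathcal B$. Given $T$, the weights are fixed and bounded above and below. The Berry–Esseen theorem shows that $N_n$ is asymptotically standard normal.

Given $T$, the projection onto $V$ of any bounded nonrandom multiple of $\varepsilon$ has norm $O_p(\sqrt K)$. With (6.10), this gives in turn
$$\hat m_i\approx m_i,\qquad \hat y\approx(2T-1)w\varepsilon,\qquad \hat b\approx0.$$
The vector defining $\hat s^2$ is therefore $\approx(2T-1)w\varepsilon+m_1-m_0-\theta_n\mathbf 1$. Chebyshev's inequality gives $\hat s^2=s_n^2+t_n^2+o_p(1)$.

**Step 4: linearization when $d_\tau\le\sqrt K$.** Now $\|\delta\|$ and $\|\gamma\|$ are $O_p(\sqrt K)$, so their supremum norms are $o_p(1)$. Put $\rho=d_\tau+\sqrt{hK}$. Since $d_m=O(\sqrt n)$, we have $\rho d_m=o(\sqrt n)$.

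Let $L$ be the inverse of $P\operatorname{diag}(v)P$ on $V$, extended by zero on $V^\perp$. Put $\Pi=L\operatorname{diag}(v)$. Componentwise, $\hat\tau-\bar\tau=v\delta+O(\delta^2+|e|)$. By the score equation, $\delta'=\delta-LZ$ satisfies
$$\|\delta'\|\le C(\|\delta\|_4^2+d_\tau),\qquad\|\delta\|_4^2\le2\|LZ\|_4^2+2\|\delta'\|_\infty\|\delta'\|.$$
Since $\|\delta'\|_\infty=o_p(1)$, these inequalities and (6.8) give
$$\|\delta'\|+\|\delta\|_4^2=O_p(\rho).\tag{6.13}$$

Put $\zeta=(1-\bar\tau)\delta+\gamma$. Expanding the weights gives, componentwise,
$$Tw-\mathbf 1=Z/\bar\tau-\zeta-Z\zeta/\bar\tau+O(\delta^2+\gamma^2+|e|).\tag{6.14}$$
Let $BZ=P_U\{Z/\bar\tau-(1-\bar\tau)LZ\}$ and $\gamma'=\gamma-BZ$. Apply $P_U$ to (6.14), and use (6.9) and (6.13). This gives
$$\|\gamma'\|\le C\|\gamma\|_4^2+O_p\big(d_\tau+\sqrt{hK\log2K}\big).$$
The argument used for $\delta'$ absorbs the first term, so $\|\gamma'\|=O_p(d_\tau+\sqrt{hK\log2K})$. Since $\sqrt h\,d_\tau\to0$ and $\sqrt h\log2K\to0$,
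$$\|\gamma\|_4^2\le2\|BZ\|_4^2+2\sqrt h\,\|\gamma'\|^2=O_p(\rho).\tag{6.15}$$

Now take the inner product of (6.14) with $r_1$. The terms after $Z/\bar\tau$ are handled as follows.

- We have $\gamma^\top r_1=0$, because $r_1\perp U$.
- By (6.13), $\delta^\top\{(1-\bar\tau)r_1\}=Z^\top\Pi(r_1/\bar\tau)+O_p(\rho d_m)$.
- Since $\delta,\gamma\in V$, the last bound in (6.8) gives $(Z\zeta/\bar\tau)^\top r_1=O_p(\sqrt{hK}\,d_m)$.
- The remainder contributes $O_p(\rho d_m)$, by the Cauchy–Schwarz inequality, (6.13) and (6.15).

Thus $(Tw-\mathbf 1)^\top r_1=Z^\top(I-\Pi)(r_1/\bar\tau)+o_p(\sqrt n)$. Define
$$g=r_1/\bar\tau+r_0/(1-\bar\tau),\qquad a=g-\Pi g .$$
Replacing $w$ by $\bar w$ in the last sum of (6.12) changes it by $O_p(\sqrt K)$, as one sees by conditioning on $T$. Combining the two groups gives
$$\sqrt n(\hat\theta-\theta_n)=n^{-1/2}\Big\{a^\top Z+\sum_j(2T_j-1)\bar w_j\varepsilon_j\Big\}+o_p(1).\tag{6.16}$$
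Denote the leading term by $s_nN_n$, where
$$s_n^2=\frac1n\sum_j\Big(v_ja_j^2+\frac{\sigma_{1j}^2}{\bar\tau_j}+\frac{\sigma_{0j}^2}{1-\bar\tau_j}\Big).$$

By construction, $P(va)=0$. This is the orthogonality required in Proposition 1(ii), and it holds because the fitted model contains every checked term. The vectors $r_i$, $\Pi g$ and $a$ have norms $O(\sqrt n)$, and their supremum norms are
$$O(1+\sqrt{hn})=o(\sqrt{n/K}).\tag{6.17}$$
So Proposition 1(ii) applies to every fixed multiple of $n^{-1/2}a$.

Given $T$, the second term in (6.16) is asymptotically normal by the Berry–Esseen theorem. Its conditional variance is affine in $Z$ and equals the last two terms of $s_n^2$ up to $O_p(n^{-1/2})$. Multiplying characteristic functions shows that $N_n$ is asymptotically standard normal.

**Step 5: the variance estimator when $d_\tau\le\sqrt K$.** We have $\|\varepsilon\|_\infty=O_p(n^{1/4})=o_p(\sqrt{n/K})$. By (6.11) and (6.17), we may therefore replace $(\hat\tau,w)$ by $(\bar\tau,\bar w)$, up to $\approx$, in any smooth bounded factor that multiplies $r_i$, $\Pi g$ or $\varepsilon$.

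The least squares weights on $\mathcal S_1$ are proportional to $w^2\hat\tau$. By (6.10), (6.8) and $P_Ur_1=0$,
$$\|\hat m_1-P_Um_1\|\le C\|P_U\{T(r_1+\varepsilon)/\bar\tau\}\|+o_p(\sqrt n)=o_p(\sqrt n).$$
The same holds in group 0. Hence
$$\hat y\approx y:=(2T-1)\bar w\varepsilon+Zg+r_1-r_0 .$$

Since $Z^2=v+(1-2\bar\tau)Z$, the vector $Zy-vg$ is the sum of two terms. One is $\varepsilon$ times a bounded function of $T$. The other is $Z$ times a nonrandom vector of norm $O(\sqrt n)$. By (6.8),
$$P\{(T-\hat\tau)\hat y\}\approx P(vg)=P(v\Pi g)\approx P\{\hat\tau(1-\hat\tau)\Pi g\}.$$
Thus $\hat b\approx\Pi g$, and the vector defining $\hat s^2$ is
$$\approx(2T-1)\bar w\varepsilon+Za+m_1-m_0-\theta_n\mathbf 1 .$$

Expand its squared norm. The terms involving $\varepsilon$ are handled by Chebyshev's inequality given $T$. The remaining random terms are linear in $Z$, with coefficient vectors of norm $o(n)$ by (6.17). It follows that $\hat s^2=s_n^2+t_n^2+o_p(1)$.

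In both cases, Lemma 1 now gives the expansion of $-2r_{\rm PEL}(\theta_n)/\hat c$, and the coverage bound follows.

**Step 6: existence and boundedness when $d_\tau=0$.** Here $\bar\eta\in V$. On the ball of radius $h^{-1/2}/2$ in $V$, supremum norms are at most $1/2$. The negative logistic log-likelihood at $\bar\eta+\delta$ is uniformly strongly convex on this ball. Its gradient at $\delta=0$ has norm $\|PZ\|=O_p(\sqrt K)=o_p(h^{-1/2})$. So, with probability tending to one, it has an interior minimizer, and this minimizer has norm $O_p(\sqrt K)$.

By (6.10), the same argument applies to the dual function
$$\gamma\mapsto\sum_j\gamma_j-\sum_j(T_j/\hat\tau_j)\log(1+\gamma_j),\qquad\gamma\in U.$$
Its stationary point gives the PEL weights. Thus $\|\hat\tau-\tau\|_\infty$ and $\|w-\bar w\|_\infty$ are $o_p(1)$. The least squares fits are unique by (6.10). Since $M>1/c$, the conditional probability of $\mathcal B$ tends to one. ∎

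### 6.5 Proof of Corollary 1

Theorem 1 is uniform over the covariates, so it may be integrated over them. The variable $D_n=\sqrt n(\theta_n-\theta)$ is a function of the covariates. Hence $(D_n,N_n)$ converges to a pair of independent centred normal variables with variances $t^2$ and one, where $t^2$ is the limit of $t_n^2$. Lemma 1 gives
$$-2r_{\rm PEL}(\theta)/\hat c=\frac{(D_n+s_nN_n)^2}{t_n^2+s_n^2}+o_p(1).$$

Part (a) follows at once. If $t>0$, the ratio is at most $D_n^2/t_n^2+N_n^2$, which proves (c). If $t=0$, then $D_n=0$ and the ratio equals $N_n^2$.

Under (b), we have $\|w-\bar w\|=o_p(\sqrt n)$ in Step 3 and $\|a\|\le Cd_m=o_p(\sqrt n)$ in Step 4. In either case,
$$s_n^2\to\operatorname{E}\Big\{\frac{\sigma_1^2(x)}{\tau(x)}+\frac{\sigma_0^2(x)}{1-\tau(x)}\Big\}$$
in probability. Adding $t^2$ gives the efficiency bound. ∎

### 6.6 Proof of Theorem 2

All three examples have standard normal outcome errors and $\theta_n=0$. By Lemma 1, it suffices to show that $\Pr(\mathcal B)\to1$ and that $\sqrt n|\hat\theta|\to\infty$ in probability.

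**Parts (a) and (b).** Let $\tau_j=1/2$ and $Z=T-\tfrac12\mathbf 1$. Form $B=K-2$ disjoint blocks of size $N=4\lfloor n/(4B)\rfloor$. For block $b$, choose orthogonal vectors $y_b$ and $z_b$ that take values $\pm1$ on the block, vanish elsewhere, and sum to zero. Set $m_1=m_0=y:=\sum_by_b$.

For (a), choose $\lambda_0\to0$ with $\nu\sqrt{n/K}=o(\lambda_0)$, and put $\lambda=\lambda_0/\sqrt N$. Check the terms $f_{b+1}=\tfrac12\sqrt K(z_b+\lambda y_b)$. Then
$$2\sqrt{n/K}\,A_{b+1}=z_b^\top T+\lambda_0\{y_b^\top Z/\sqrt N+o_p(1)\},$$
and $z_b^\top T$ is an integer. Let $\mathcal P$ be the set of blocks for which the left side exceeds its nearest integer. For each block, membership in $\mathcal P$ agrees with the event $y_b^\top Z>0$ with probability tending to one. The last check is $f_K=\sum_{b\notin\mathcal P}y_b$, and all terms are retained.

For (b), check $f_{b+1}=\tfrac12\sqrt K\,y_b$ and take $f_K=0$. Let $\mathcal P=\{b:A_{b+1}>0\}$, discard the terms with $b\in\mathcal P$, and put $\lambda=0$.

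In both cases (2.1) holds for large $K$. Let $P$ now project onto the final model. That model lies in the fixed space spanned by $\mathbf 1$ and all the $y_b$ and $z_b$. This space has dimension $O(K)$ and leverages $O(K/n)$, so $\|PZ\|=O_p(\sqrt K)$. As in Step 6 of Section 6.4, the fit $\delta=\operatorname{logit}\hat\tau$ exists with probability tending to one, with $\|\delta\|=O_p(\sqrt K)$ and $\|\delta\|_\infty=o_p(1)$. Hence $\Pr(\mathcal B)\to1$.

The residual of $y$ on the final model is
$$r=y-Py=\sum_{b\in\mathcal P}\frac{y_b-\lambda z_b}{1+\lambda^2}.$$
The variables $1\{b\in\mathcal P\}(y_b-\lambda z_b)^\top Z/\sqrt N$ are independent and identically distributed over blocks, with bounded variance. By the central limit theorem and uniform integrability, their mean is bounded below by a positive constant for large $n$. Thus $r^\top Z\ge c'\sqrt{nK}$ with probability tending to one.

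Componentwise, $1/\{\hat\tau(1-\hat\tau)\}=4+O(\delta^2)$ and $\hat\tau=\tfrac12+\delta/4+O(\delta^2)$. The score equation and $r^\top\delta=0$ give
$$\sum_j\Big(\frac{T_j}{\hat\tau_j}-\frac{1-T_j}{1-\hat\tau_j}\Big)y_j=4(T-\hat\tau)^\top r+O_p(K)=4r^\top Z+O_p(K).$$
In each group, the inverse probability weights sum to $n+O_p(\sqrt{nK})$, and the weighted total of $y$ is $O_p(\sqrt{nK})$. Normalizing the weights therefore changes the estimator by $O_p(K/n)$. The outcome errors contribute $O_p(n^{-1/2})$. Hence $\sqrt n\,\hat\theta\ge c'\sqrt K$ with probability tending to one.

**Part (c).** Let $\tau_j=\tau=1/4$ and $n=3BN$. Each of $B$ blocks has three cells of size $N$, indexed by $x\in\{-1,0,1\}$. The model has an intercept and a slope in each block. Put $m_0=0$ and $m_1=y_x:=3x^2-2$. Since $N/\log n\to\infty$, the treated proportions in all cells converge uniformly to $\tau$. So $\Pr(\mathcal B)\to1$.

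In one block, write the three proportions as
$$q_x=\tau+l_0+l_1x+l_2y_x .$$
The coefficients $l_0,l_1,l_2$ are centred and uncorrelated, and $\operatorname{Var}l_1=\tau(1-\tau)/(2N)$. The score equations give $q_x-\hat\tau_x=uy_x$ for a scalar $u$. Expanding the identity $\sum_xy_x\operatorname{logit}\hat\tau_x=0$ gives
$$u=l_2+\frac{(2\tau-1)l_1^2}{6\tau(1-\tau)}+O(\|l\|^3).$$
The contribution of the block to $\sum_jT_jm_{1j}/\hat\tau_j$ is therefore
$$Nu\sum_x\frac{y_x^2}{\hat\tau_x}=\frac{6Nl_2}{\tau}-\frac{6Nl_0l_2}{\tau^2}+\frac{N(2\tau-1)l_1^2}{\tau^2(1-\tau)}+O(N\|l\|^3).$$

The linear terms sum over blocks to $O_p(\sqrt n)$. The quadratic terms have bounded variance and total mean $(2\tau-1)/(2\tau)=-1$ in each block. The remainders sum to $O_p(BN^{-1/2})$. Since $B/\sqrt n\to\infty$, we obtain $\hat\theta=-(B/n)\{1+o_p(1)\}$. Hence $\sqrt n\,\hat\theta\to-\infty$ in probability. ∎

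### 6.7 Proof of Proposition 2

Let $x_j=j$ and $f_{2j}=(-1)^j/2+3^{-j}/4$. The exact total $f_2^\top T$, reduced modulo $1/2$, determines every $T_j$. Encoding a sample in the digits of one answer is a standard device in adaptive data analysis. We give two random choices of array and search, both ending with a binary term $f_3=g$.

*First construction.* Draw the $y_j$ independently from Bernoulli$(1/2)$. Set $\tau_j=1/2$, and let $Y_{ij}$ equal $y_j$ plus standard normal noise. The analyst decodes $T$ and draws $g_j$ from Bernoulli$(1/4+T_jy_j/2)$. Here $\theta_n=0$.

*Second construction.* Draw the $g_j$ independently from Bernoulli$(3/8)$. Set $\tau_j=2/3$ if $g_j=1$ and $\tau_j=2/5$ otherwise. Let $Y_{ij}$ be a Bernoulli$(m_{ij})$ variable plus standard normal noise, with $m_{0j}=1/2$ and $m_{1j}=1/4+g_j/2$. The analyst submits this $g$. Here $\theta_n\to-1/16$ in probability.

In both constructions the final propensity score model is correct. Its leverages are $O(1/n)$ with probability tending to one, since the terms are bounded and their normalized Gram matrix has a nonsingular limit.

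By Bayes' rule, the triples $(g_j,T_j,Y_j)$ are independent with the same law in the two constructions. The checked terms and the answers are functions of these triples. Any estimator therefore has error above $1/33$ with probability at least $1/2-o(1)$ under one of the two constructions. This probability is an average over arrays, so it is attained by some array with the required properties. ∎

## References

Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296, 625–635.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U. and Ullman, J. (2016). Algorithmic stability for adaptive data analysis. *Proc. STOC*.

Belloni, A., Chernozhukov, V. and Hansen, C. (2014). Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* 81, 608–650.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *Ann. Statist.* 41, 802–837.

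Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214, 547–563.

Cattaneo, M. D., Jansson, M. and Ma, X. (2019). Two-step estimation and inference with possibly many included covariates. *Rev. Econ. Stud.* 86, 1095–1122.

Chen, J. and Sitter, R. R. (1999). A pseudo empirical likelihood approach to the effective use of auxiliary information in complex surveys. *Statist. Sinica* 9, 385–406.

Dehejia, R. H. and Wahba, S. (2002). Propensity score-matching methods for nonexperimental causal studies. *Rev. Econ. Stat.* 84, 151–161.

Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O. and Roth, A. (2015). Preserving statistical validity in adaptive data analysis. *Proc. STOC*.

Fisher, A. (2020). Treatment effect bias from sample snooping: blinding outcomes is neither necessary nor sufficient. arXiv:2007.02514.

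Fithian, W., Taylor, J., Tibshirani, R. and Tibshirani, R. J. (2015). Selective sequential model selection. arXiv:1512.02565.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66, 315–331.

Ho, D. E., Imai, K., King, G. and Stuart, E. A. (2007). Matching as nonparametric preprocessing for reducing model dependence in parametric causal inference. *Polit. Anal.* 15, 199–236.

Huang, J., Wu, C. and Zeng, L. (2024). Pseudo-empirical likelihood methods for causal inference. arXiv:2401.06919.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance parameters under minimal sparsity. arXiv:2305.04174.

Rosenbaum, P. R. (1984). Conditional permutation tests and the propensity score in observational studies. *J. Amer. Statist. Assoc.* 79, 565–574.

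Rosenbaum, P. R. and Rubin, D. B. (1984). Reducing bias in observational studies using subclassification on the propensity score. *J. Amer. Statist. Assoc.* 79, 516–524.

Rubin, D. B. (2007). The design versus the analysis of observational studies for causal effects. *Stat. Med.* 26, 20–36.

Sarfati, R. and Vilfort, V. (2026). Integrating diagnostic checks into estimation. arXiv:2604.16690.

Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. *Ann. Statist.* 46, 679–710.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

van der Laan, L., Luedtke, A. and Carone, M. (2024). Doubly robust inference via calibration. arXiv:2411.02771.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. *Ann. Statist.* 50, 3439–3465.

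Wu, C. and Rao, J. N. K. (2006). Pseudo-empirical likelihood ratio confidence intervals for complex surveys. *Canad. J. Statist.* 34, 359–375.

Zhao, A. and Ding, P. (2023). A randomization-based theory for preliminary testing of covariate balance in controlled trials. arXiv:2307.08203.
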